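\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{ass}{Assumption}
\newtheorem{mydef}{Definition}
\newtheorem{cl}{Claim}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}

\begin{document}

\title{Secure state estimation over Markov channels: a counterexample and a short proof of a corrected secrecy condition}
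\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits the remote estimation of an unstable linear plant whose sensor withholds measurements at random, while a user and an eavesdropper listen over finite-state Markov channels. The main theorem of Impicciatore, Tsiamis, Zacchia Lun, D'Innocenzo and Pappas asserts that mean square expected secrecy is achievable exactly when the user has the larger average reception probability. That theorem is false as stated: for every unstable detectable plant, each of its two implications fails for some pair of channels. We give a short, self-contained proof of a corrected theorem in the same setting of Markov jump filters, ergodic channels and positive definite noise covariances. Each link has its own critical transmission probability, and secrecy is achievable exactly when the user's is the smaller one. The original statement is recovered when both links are memoryless, and when they share a transition matrix and have proportional reception probabilities.
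\end{abstract}

\section{Introduction}
A sensor in a wireless networked control system cannot choose who hears it. If the plant is unstable, however, a receiver that misses too many packets loses track of the state. The sensor may therefore try to transmit often enough for the legitimate user and too rarely for an eavesdropper.

Tsiamis, Gatsis and Pappas \cite{TGP} introduced this mechanism for Kalman filters with independent and identically distributed (i.i.d.) losses, building on the critical arrival probability of \cite{Sinopoli}. Leong, Quevedo and Dey \cite{LQD} studied secrecy when local estimates are sent over Markovian links. Impicciatore et al.\ \cite{Source} carried random withholding over to finite-state Markov channels (FSMCs) and Markov jump filters. According to \cite[Thm.~1]{Source}, the user's mean square error (MSE) can be kept finite while the eavesdropper's diverges if and only if the user has the larger average reception probability.

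Jump filters and their coupled Riccati equations are treated in \cite{SS,Costa,Xu}. For a single FSMC carrying local estimates, Liu et al.\ \cite{Liu} showed that stability is decided by a spectral radius involving the transition matrix. Their criterion responds to long bursts of losses, which an average does not record. The same effect invalidates the condition of \cite{Source}. We know of no earlier correction.

\subsection{Paper contribution}
Our aim was a simpler proof of \cite[Thm.~1]{Source} at full strength. \emph{No such proof exists, because the statement is false.} Section~\ref{sec:example} refutes both implications with a scalar plant, and then for every unstable detectable plant.

We prove instead a necessary and sufficient condition with one threshold per link, adding no hypothesis on the plant or the channels (Theorem~\ref{thm:main}). It yields the original statement, including its interval of secrecy parameters, for two classes of channel pairs (Corollary~\ref{cor:orig}).

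The argument in \cite{Source} passes through three lemmas and an auxiliary claim. Ours uses one completion of the square and three short steps, and quotes no result on Riccati equations or jump systems. The saving comes from defining the threshold by a strict inequality and comparing every trajectory with one monotone sequence. This also gives divergence at the threshold itself and the existence of the limits, two points that the proofs of \cite[Lemmas~2--3]{Source} leave open.

The ingredients are not new. For one mode, the strict inequality defines the upper bound on the critical probability in \cite{Sinopoli}. Trapping a Riccati iteration between the iteration from zero and a fixed-gain filter is classical \cite{AM,Sinopoli}, and convergence for mean square detectable jump systems is known \cite{Costa,Xu}. Our comparison rule \eqref{eq:compare} is a variant of \cite[Lemma~1(a),(c)]{Source} that also scales the noise; see \cite{WL} for a related use of homogeneity.

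\subsection{Notation and preliminaries}
We write $\rho(\cdot)$ for the spectral radius, $^*$ for the conjugate transpose and $\II$ for the identity. Bold capitals denote $N$-tuples of real matrices, such as $\bZ=[Z_m]_{m=1}^N$. On tuples of symmetric matrices the orders $\preceq$ and $\prec$ are required in every component, and $\tr\bZ=\sum_m\tr Z_m$. Inequalities between vectors hold entrywise. A nondecreasing sequence of positive semidefinite tuples either converges or has trace tending to infinity.

\subsection{Paper organization}
Sections~\ref{sec:problem} and~\ref{sec:secrecy} recall the model and the secrecy notion. Section~\ref{sec:main} proves the corrected theorem. Section~\ref{sec:eaves} gives a spectral test, which Section~\ref{sec:example} applies to the counterexample. The appendix proves two propositions, neither of which is used in Section~\ref{sec:main}.

\section{Problem formulation}\label{sec:problem}
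The model is that of \cite{Source}. The plant is
\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+w(k),\quad y(k)=Lx(k)+v(k).
\end{equation}
The variables $x(0)$, $w(k)$, $v(k)$, $k\ge0$, are independent centered Gaussian vectors with covariances $\Sigma_0,Q,R\succ0$.

\begin{ass}\label{ass:unstable}
$\rho(A)>1$.
\end{ass}

\subsection{Secrecy mechanism}
The sensor draws i.i.d.\ bits $\nu(k)$ and sends $y(k)$ only when $\nu(k)=1$. The secrecy parameter is $\lambda=\mathbb{P}(\nu(k)=1)\in[0,1]$.

\subsection{Wireless link}
The index $i\in\{u,e\}$ stands for the user or the eavesdropper. The mode $\eta_i(k)\in\{1,\dots,N\}$ of link $i$ is a Markov chain with transition matrix $P_i=[p_{i,mn}]$. Given the modes, the delivery bits $\xi_i(k)$ are independent, and $\xi_i(k)=1$ with probability $\hat\gamma_{i,m}$ when $\eta_i(k)=m$. Agent $i$ observes $\eta_i(k)$ and $\varphi_i(k)=\nu(k)\xi_i(k)$, and obtains $y(k)$ when $\varphi_i(k)=1$.

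\subsection{Probabilistic framework}
The plant, the sensor's bits and the two links are mutually independent. The chains are ergodic: the distribution $\pi_i(k)>0$ of $\eta_i(k)$, written as a row vector, tends to the stationary distribution $\pi_i^\infty>0$. The average reception probability is
\[
\psi_i=\sum_{m=1}^N\pi^\infty_{i,m}\hat\gamma_{i,m}.
\]
We omit $i$ whenever a single link is discussed.

\section{Optimal mean square expected secrecy}\label{sec:secrecy}
A Markov jump filter with deterministic gains $\bM(k)$ updates its prediction by
\[
\bar x(k+1)=A\bar x(k)-\varphi(k)AM_{\eta(k)}(k)\,[y(k)-L\bar x(k)].
\]
Let $\tilde e=x-\bar x$ and $V_m(k)=\mathbb{E}[\tilde e(k)\tilde e(k)^*\mathbf{1}_{\{\eta(k)=m\}}]$, so that the MSE is $\tr\bV(k)$. Conditioning on $\eta(k)$ and $\varphi(k)$ gives
\begin{equation}\label{eq:moments}
\bV(k+1)=\cL_{\bM(k)}\bV(k)+\cW_{\bM(k)}(\pi(k)),
\end{equation}
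where, with $J_m=\II+M_mL$,
\begin{align*}
(\cL_\bM\bV)_n&=\sum_m p_{mn}A\big[(1-\lambda\hat\gamma_m)V_m\\
&\hspace{7em}+\lambda\hat\gamma_mJ_mV_mJ_m^*\big]A^*,\\
\cW_\bM(\alpha)_n&=\sum_m p_{mn}\alpha_m\big[Q+\lambda\hat\gamma_mAM_mRM_m^*A^*\big].
\end{align*}
Both maps are linear and order preserving, and $\cW_\bM(\pi^\infty)_n\succeq\pi_n^\infty Q\succ0$.

For $X\succeq0$ and $a>0$ put $S=LXL^*+aR$ and
\[
\cX_\lambda(X,a,\phi)=AXA^*+aQ-\lambda\phi AXL^*S^{-1}LXA^*.
\]
For $\bZ\succeq0$ and a vector $\alpha>0$, the coupled Riccati map is
\begin{equation}\label{eq:map}
\cR_\lambda(\bZ,\alpha)_n=\sum_m p_{mn}\cX_\lambda(Z_m,\alpha_m,\hat\gamma_m).
\end{equation}
With $\widehat M=-XL^*S^{-1}$, completing the square gives
\begin{multline*}
(\II+ML)X(\II+ML)^*+aMRM^*\\
=X-XL^*S^{-1}LX+(M-\widehat M)S(M-\widehat M)^*.
\end{multline*}
Hence, in the order $\preceq$,
\begin{equation}\label{eq:min}
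\cR_\lambda(\bZ,\alpha)=\min_\bM\{\cL_\bM\bZ+\cW_\bM(\alpha)\},
\end{equation}
the minimum being attained at
\begin{equation}\label{eq:gain}
M_m=-Z_mL^*(LZ_mL^*+\alpha_mR)^{-1}.
\end{equation}
For $c>0$, $\bY\succeq0$ and $\beta>0$ we obtain the comparison rule
\begin{equation}\label{eq:compare}
\bZ\succeq c\bY,\ \alpha\ge c\beta\ \Rightarrow\
\cR_\lambda(\bZ,\alpha)\succeq c\,\cR_\lambda(\bY,\beta),
\end{equation}
because $c[\cL_\bM\bY+\cW_\bM(\beta)]$, with the gains \eqref{eq:gain}, lies between the two sides.

Now consider the recursion used in the proof of \cite[Thm.~1]{Source},
\begin{equation}\label{eq:rec}
\bZ(k+1)=\cR_\lambda(\bZ(k),\pi(k)).
\end{equation}
By \eqref{eq:min} and induction, every solution of \eqref{eq:moments} with $\bV(0)=\bZ(0)$ satisfies
\begin{equation}\label{eq:opt}
\bZ(k)\preceq\bV(k),\qquad k\ge0,
\end{equation}
with equality for the minimizing gains. Thus $\tr\bZ(k)$ is the least MSE of a jump filter.

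\begin{mydef}[\cite{Source}]
The parameter $\lambda$ achieves optimal mean square expected secrecy (in short, secrecy) if, for all $\bZ_u(0),\bZ_e(0)\succeq0$, the sequence $\tr\bZ_u(k)$ has a finite limit and $\tr\bZ_e(k)\to\infty$.
\end{mydef}

\begin{ass}\label{ass:user}
For $\lambda=1$ and every $\bZ_u(0)\succeq0$, the sequence $\tr\bZ_u(k)$ has a finite limit.
\end{ass}

The statement under examination is the following.

\begin{cl}[{\cite[Thm.~1]{Source}}; false in general]\label{cl:source}
Under Assumptions~\ref{ass:unstable} and~\ref{ass:user}, some $\lambda$ achieves secrecy if and only if $\psi_u>\psi_e$. Moreover, for some $\zeta_c\in[0,1)$, the parameters achieving secrecy are exactly those with
\[
\zeta_c/\psi_u<\lambda\le\min\{\zeta_c/\psi_e,1\}.
\]
\end{cl}

\section{Main result}\label{sec:main}
To a link we associate the set
\[
\Lambda=\{\lambda\in[0,1]:\cR_\lambda(\bY,\pi^\infty)\prec\bY\text{ for some }\bY\succeq0\}
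\]
and the threshold $\lambda_c=\inf\Lambda$, with $\lambda_c=1$ if $\Lambda$ is empty. For link $i$ these are written $\Lambda_i$ and $\lambda_i$.

\begin{thm}\label{thm:main}
Consider the model of Section~\ref{sec:problem} under Assumption~\ref{ass:unstable}. Each link has $\lambda_c\ge1-\rho(A)^{-2}>0$, and for every $\bZ(0)\succeq0$ the following hold.
\begin{itemize}
\item[(a)] If $0\le\lambda\le\lambda_c$, then $\tr\bZ(k)\to\infty$.
\item[(b)] If $\lambda_c<\lambda\le1$, then $\bZ(k)$ converges to a solution of $\bU=\cR_\lambda(\bU,\pi^\infty)$ that does not depend on $\bZ(0)$.
\end{itemize}
Consequently, $\lambda$ achieves secrecy if and only if
\begin{equation}\label{eq:window}
\lambda_u<\lambda\le\lambda_e,
\end{equation}
and such a parameter exists if and only if $\lambda_u<\lambda_e$.
\end{thm}

\begin{rem}
By (a) and (b), Assumption~\ref{ass:user} means $\lambda_u<1$. The error in \cite{Source} lies in its equations (10)--(11). Its Lemma~3 supplies a critical value for one given channel, and the same value $\zeta_c$ is then used for both links. In general $\psi_u\lambda_u\ne\psi_e\lambda_e$, even if both thresholds are below one.
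\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: $\Lambda=(\lambda_c,1]$.}
For fixed $\bY$, the map \eqref{eq:map} is continuous and nonincreasing in $\lambda$. So $\Lambda$ is open in $[0,1]$, and $\lambda\in\Lambda$ implies $[\lambda,1]\subseteq\Lambda$. If $\bY$ witnesses $\lambda\in\Lambda$, dropping positive semidefinite terms in \eqref{eq:min} gives
\begin{equation}\label{eq:loss}
Y_n\succ\sum_m p_{mn}(1-\lambda\hat\gamma_m)AY_mA^*.
\end{equation}
Hence $Y=\sum_nY_n$ satisfies $Y\succ(1-\lambda)AYA^*$. Evaluating both sides on an eigenvector of $A^*$ whose eigenvalue has modulus $\rho(A)$ yields $\lambda>1-\rho(A)^{-2}$. This proves the bound on $\lambda_c$, and openness excludes $\lambda_c$ from $\Lambda$.

\emph{Step 2: the iteration from zero is bounded exactly when $\lambda\in\Lambda$.}
Let $\bU(0)=0$ and $\bU(k+1)=\cR_\lambda(\bU(k),\pi^\infty)$. By \eqref{eq:compare} with $c=1$, this sequence is nondecreasing and stays below any witness $\bY$ of $\lambda\in\Lambda$. Conversely, if it is bounded, it converges, and by continuity its limit $\bU$ is a fixed point. Let $\bM$ be the gains \eqref{eq:gain} at $(\bU,\pi^\infty)$. Then
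\begin{equation}\label{eq:fixed}
\bU=\cL_\bM\bU+\bW,\qquad\bW=\cW_\bM(\pi^\infty)\succ0.
\end{equation}
By \eqref{eq:min},
\[
\cR_\lambda(2\bU,\pi^\infty)\preceq2\cL_\bM\bU+\bW=2\bU-\bW\prec2\bU,
\]
so $\lambda\in\Lambda$.

\emph{Step 3: every trajectory follows the iteration from zero.}
Fix $c\in(0,1)$, and take $k_0$ such that $\pi(k)\ge c\pi^\infty$ for $k\ge k_0$. Starting from $\bZ(k_0)\succeq0=c\bU(0)$, rule \eqref{eq:compare} gives
\begin{equation}\label{eq:lower}
\bZ(k)\succeq c\,\bU(k-k_0),\qquad k\ge k_0.
\end{equation}
If $\lambda\notin\Lambda$, then $\tr\bU(k)\to\infty$ by Step~2, and (a) follows.

If $\lambda\in\Lambda$, run \eqref{eq:moments} from $\bV(0)=\bZ(0)$ with the constant gains $\bM$ of Step~2. Subtracting \eqref{eq:fixed},
\[
\bV(k+1)-\bU=\cL_\bM(\bV(k)-\bU)+\cW_\bM(\pi(k)-\pi^\infty).
\]
By \eqref{eq:fixed}, $\bU\succ0$ and $\cL_\bM\bU\preceq q\bU$ for some $q\in(0,1)$. Being order preserving, $\cL_\bM$ therefore contracts the norm
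\[
\|\mathbf{H}\|=\min\{t\ge0:-t\bU\preceq\mathbf{H}\preceq t\bU\}
\]
on symmetric tuples by the factor $q$. The forcing term tends to zero, so $\bV(k)\to\bU$. By \eqref{eq:opt} and \eqref{eq:lower}, $\bZ(k)$ is bounded and all its limit points lie between $c\bU$ and $\bU$. Since $c<1$ was arbitrary, (b) follows.

Applying (a) and (b) to each link gives \eqref{eq:window}.
\end{proof}

\begin{rem}
The theorem also covers the stationary gains of \cite{Source}. Above the threshold, Step~3 shows that their MSE tends to $\tr\bU$. At or below it, \eqref{eq:opt} shows that the MSE diverges for every choice of gains.
\end{rem}

Averages do suffice when the two links have the same temporal structure.

\begin{cor}\label{cor:orig}
Under Assumptions~\ref{ass:unstable} and~\ref{ass:user}, both conclusions of Claim~\ref{cl:source} hold, with $\zeta_c>0$ and the convention $\zeta_c/0=\infty$, in each of the following cases.
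\begin{itemize}
\item[(i)] Each link satisfies $\sum_m\pi^\infty_m\hat\gamma_mp_{mn}=\psi\pi_n^\infty$ for all $n$. This includes memoryless links, whose modes are i.i.d.\ or whose $\hat\gamma_m$ does not depend on $m$.
\item[(ii)] $P_e=P_u$, and $\hat\gamma_{e,m}=\kappa\hat\gamma_{u,m}$ for some $\kappa\ge0$ and all $m$.
\end{itemize}
\end{cor}

\begin{proof}
We have $\psi_u>0$, since otherwise $\cR_1=\cR_0$ for the user, whereas $1\in\Lambda_u$ and $0\notin\Lambda_u$. In case (i), induction gives $U_{i,n}(k)=\pi^\infty_{i,n}G_i(k)$, where $G_i(0)=0$ and $G_i(k+1)=\cX_1(G_i(k),1,\lambda\psi_i)$. In case (ii), $\lambda\hat\gamma_{i,m}=\lambda\psi_i\hat\gamma_{u,m}/\psi_u$. In both cases, the boundedness of $\bU_i(k)$ depends on $(i,\lambda)$ only through the product $\lambda\psi_i$.

Let $j$ be a link with the larger average, and set $\zeta_c=\psi_j\lambda_j>0$. By Steps~1 and~2,
\[
\lambda\in\Lambda_i\iff\lambda\psi_i/\psi_j\in\Lambda_j\iff\lambda\psi_i>\zeta_c.
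\]
So \eqref{eq:window} is the interval of Claim~\ref{cl:source}. Assumption~\ref{ass:user} gives $\zeta_c<\psi_u\le1$, and the interval is therefore nonempty exactly when $\psi_u>\psi_e$.
\end{proof}

\section{Eavesdropper characterization}\label{sec:eaves}
The thresholds can be bounded, and sometimes computed, from an $N\times N$ matrix. For a link, set
\[
D=\diag(1-\lambda\hat\gamma_m)_{m=1}^N,\qquad r(\lambda)=\rho(A)^2\rho(DP).
\]
This is the quantity in the criterion of \cite[Thm.~1]{Liu}. For the eavesdropper it equals $\rho(\mathcal{A}_e)$ in \cite[Prop.~2]{Source}, where the first assertion below already appears.

\begin{prop}\label{prop:spectral}
Let Assumption~\ref{ass:unstable} hold. If $r(\lambda)\ge1$, then $\lambda\le\lambda_c$. If $L$ has full column rank, the converse holds too, and $\lambda$ then achieves secrecy if and only if $r_u(\lambda)<1\le r_e(\lambda)$.
\end{prop}
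\begin{proof}
The proof is given in the appendix.
\end{proof}

\section{Example}\label{sec:example}
Take the scalar plant with $A^2=5/4$ and $L=Q=R=1$. Consider a bursty link $\sB$ and a link $\sC$ of constant quality. Both start from the stationary distribution $(1/2,1/2)$ of the same transition matrix:
\[
P=\begin{bmatrix}3/4&1/4\\1/4&3/4\end{bmatrix},\quad
\hat\gamma_\sB=(1,0),\quad\hat\gamma_\sC=(\tfrac25,\tfrac25).
\]
For link $\sC$, $r(\lambda)=\frac54(1-\frac25\lambda)$, which is below one exactly when $\lambda>1/2$. For link $\sB$, the characteristic polynomial of $DP$ is
\[
\chi(t)=t^2-\tfrac34(2-\lambda)t+\tfrac12(1-\lambda).
\]
Its roots are real and nonnegative, with mean at most $3/4$. So $\rho(DP)<4/5$ exactly when $\chi(4/5)=(\lambda-3/5)/10$ is positive. By Proposition~\ref{prop:spectral},
\[
\psi_\sB=\tfrac12>\tfrac25=\psi_\sC,\qquad
\lambda_\sB=\tfrac35>\tfrac12=\lambda_\sC.
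\]
Both thresholds are below one, so Assumption~\ref{ass:user} holds whichever link the user has.

\emph{Sufficiency in Claim~\ref{cl:source} fails.} Give $\sB$ to the user and $\sC$ to the eavesdropper. Then $\psi_u>\psi_e$, yet no $\lambda$ achieves secrecy. For $\lambda\in(1/2,3/5]$ it is the user's MSE that diverges, while the eavesdropper's converges.

\emph{Necessity in Claim~\ref{cl:source} fails.} Exchange the links. Then $\psi_u<\psi_e$, yet every $\lambda\in(1/2,3/5]$ achieves secrecy.

\begin{rem}
The example can be checked without Riccati equations, and it does not depend on the class of filters. Let $b_j=\pi^\infty(DP)^j\mathbf{1}$ be the probability of $j$ consecutive losses. If the packets at times $k-j,\dots,k-1$ are lost, the term $A^jw(k-1-j)$ of $x(k)$ is independent of everything received before time $k$. Hence every predictor of $x(k)$ has MSE at least $\sigma_k=\sum_{j<k}A^{2j}b_j$. The constant gain $M=-1$ resets the error to $w-Av$ at each reception, so from $\bar x(0)=0$ its MSE is at most $(1+A^2)\sigma_k+A^{2k}b_k\Sigma_0$. The best MSE is thus bounded if $\sum_jA^{2j}b_j<\infty$, that is, if $r(\lambda)<1$, and tends to infinity otherwise.
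\end{rem}

\begin{rem}
Neither the number of modes nor the extreme entries of $\hat\gamma_\sB$ matter. Splitting a mode into equally likely copies changes neither $\psi$ nor $r$. The strict inequalities $r_\sC(0.55)<1<r_\sB(0.55)$, $r_\sB(1)<1$ and $\psi_\sB>\psi_\sC$ suffice for both failures, and they persist under small perturbations.
\end{rem}

The failure is not special to this plant either.

\begin{prop}\label{prop:every}
For every plant \eqref{eq:plant} with $\rho(A)>1$ and $(A,L)$ detectable, there are ergodic two-mode links $\sB$ and $\sC$ with $\psi_\sB>\psi_\sC$ and $\lambda_\sC<\lambda_\sB<1$. Hence both implications of Claim~\ref{cl:source} fail for that plant.
\end{prop}
\begin{proof}
The links are constructed in the appendix.
\end{proof}

\section{Conclusion}
Average reception probabilities do not decide secrecy over general FSMCs. For jump filters, an unstable plant with positive definite noise covariances, and ergodic links, the exact condition is $\lambda_u<\lambda\le\lambda_e$. It reduces to the comparison of averages in \cite{Source} for the channel pairs of Corollary~\ref{cor:orig}, and to a test on two spectral radii when $L$ has full column rank.

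\appendix

\begin{proof}[Proof of Proposition~\ref{prop:spectral}]
Let $\lambda>\lambda_c$, with witness $\bY$. Let $z$ be an eigenvector of $A^*$ whose eigenvalue has modulus $\rho(A)$, and put $h_m=z^*Y_mz$. By \eqref{eq:loss}, the row vector $h$ is positive and $hT<h$ for the nonnegative matrix $T=\rho(A)^2DP$. Thus $hT\le qh$ for some $q\in(0,1)$. Then $hT^k\le q^kh$, so $T^k\to0$ and $r(\lambda)=\rho(T)<1$.

Conversely, suppose that $r(\lambda)<1$ and that $L$ has full column rank. Take $M_m=-(L^*L)^{-1}L^*$, so that $J_m=0$. After vectorization, $\cL_\bM$ has the matrix $(DP)^*\otimes A\otimes A$, whose spectral radius is $r(\lambda)$. The solutions of \eqref{eq:moments} with these gains are therefore bounded. By \eqref{eq:opt} and Theorem~\ref{thm:main}(a), $\lambda>\lambda_c$. The secrecy test now follows from \eqref{eq:window}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:every}]
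Write $g_t(X)=\cX_1(X,1,t)$, so that $\cX_\lambda(aX,a,\phi)=a\,g_{\lambda\phi}(X)$. By detectability, choose $K$ with $\rho(A+KL)<1$, and let $H\succ0$ solve
\[
H=(A+KL)H(A+KL)^*+KRK^*+Q+\II.
\]
Completing the square in $K$ gives $g_1(H)\preceq H-\II$. By continuity, $g_{\theta^2}(H)\prec H$ for some $\theta\in(0,1)$.

\emph{Link $\sC$.} Take all $p_{mn}=1/2$ and $\hat\gamma=(\theta,\theta)$. The pair $(H/2,H/2)$ witnesses $\theta\in\Lambda_\sC$. Hence $\lambda_\sC<\theta=\psi_\sC$.

\emph{Link $\sB$.} Call $(s,t)\in(0,1)\times(0,1]$ feasible if $s\,g_t(X)\prec X$ for some $X\succeq0$. Every $(s,1)$ is feasible, with $X=H$. As in Step~1, feasibility implies $s(1-t)\rho(A)^2<1$. So there is a least integer $j\ge1$ such that $(s,\theta^j)$ is infeasible for some $s$. Fix this $s$ and put $t=\theta^{j-1}$. Then $(s,t)$ is feasible, with a witness $X$, and $(s,\theta t)$ is not. For $\varepsilon\in(0,1)$ define
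\[
P=\begin{bmatrix}1-\varepsilon&\varepsilon\\1-s&s\end{bmatrix},\qquad\hat\gamma=(1,t).
\]
Since $\pi_2^\infty=\varepsilon/(1-s+\varepsilon)$, we have $\psi_\sB>\theta$ for small $\varepsilon$.

A witness $\bY$ of $\theta\in\Lambda_\sB$ would satisfy
\[
Y_2\succ s\,\cX_\theta(Y_2,\pi_2^\infty,t)=s\,\pi_2^\infty g_{\theta t}(Y_2/\pi_2^\infty),
\]
making $(s,\theta t)$ feasible. Hence $\lambda_\sB\ge\theta$.

Finally, choose $b\ge1$, independently of $\varepsilon$, so large that $b\,g_1(H)+g_t(X)\prec bH$, and put $\bY=(bH,X)$. Since $\pi^\infty\le(b,1)$, rule \eqref{eq:compare} gives $\cR_1(\bY,\pi^\infty)\preceq\cR_1(\bY,(b,1))$. Therefore
\begin{align*}
\cR_1(\bY,\pi^\infty)_1&\preceq b\,g_1(H)+g_t(X)\prec bH,\\
\cR_1(\bY,\pi^\infty)_2&\preceq\varepsilon b\,g_1(H)+s\,g_t(X)\prec X,
\end{align*}
where the last inequality holds for small $\varepsilon$. Thus $1\in\Lambda_\sB$ and $\lambda_\sB<1$. Assigning the two links to the agents in both orders, as in Section~\ref{sec:example}, refutes both implications.
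\end{proof}

\end{document}
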